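# The Price of Correcting the Loss under Label Noise: a Threshold at Three Halves

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost by handling class-dependent label noise through the loss function alone. Suppose that the noise matrix is known and that some algorithm learns $c$ classes with error at most $\alpha$ times that of the best model. For $\alpha<3/2$, we show that minimizing a corrected loss achieves a factor independent of $c$, with a polynomially related sample size. For every $\alpha>3/2$ this fails. The factor that can be guaranteed for large $c$ is then of order $\alpha^2\log c$. The forward correction of an explicit proper loss attains it, and neither the square nor the logarithm can be removed. The gap appears for a familiar noise model. When labels are $r$-bit strings with independently flipped bits, every factor above $3/2$ is reachable with a sample size independent of $r$. Any corrected loss needs $\exp(\Omega(r^{1/3}))$ times as many examples to reach any constant factor, and this exponent is tight.

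## 1. Introduction

Training labels are often wrong in a structured way, described by a matrix $T$ of class-to-class flip probabilities. A convenient remedy is to leave the model and the optimizer alone and change the loss. Patrini et al. [14] give two such procedures. The *backward* correction applies $T^{-1}$ to the loss, and the *forward* correction applies $T$ to the prediction.

Their guarantees differ. Backward correction is unbiased for every model, but its variance depends on $T^{-1}$, which can be enormous when there are many classes. Forward correction avoids the inverse, but its guarantee assumes that the model contains the truth. Between these lies a natural case: $T$ is badly conditioned and the model is only nearly right. One would then accept a multiple of the best model's error in exchange for a moderate sample size.

*If some algorithm achieves such a guarantee, does some corrected loss achieve it too?* We answer as follows.

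- Any algorithm with factor $\alpha$ can be replaced by a forward correction with factor $O(\alpha^2\log c)$.
- For $\alpha<3/2$, the dependence on $c$ disappears.
- For $\alpha>3/2$ and $c\ge\alpha^2$, a factor $\Omega((\alpha-3/2)^2\log c)$ is unavoidable. This holds for all losses, even if we allow an arbitrarily large sample overhead that is uniform in $T$.
- For independent bit flips, we determine the sample cost of the best corrected loss up to constants in the exponent. It is superpolynomial in the number of bits, whereas the cost for a simple tournament is constant.

The obstruction is transitivity. A loss compares two predictions by subtracting their scores, while a general algorithm may use a separate test for each pair.

## 2. Related work

*Corrected losses.* Unbiased corrections are studied in [12, 14, 17], with sample bounds that scale with the inverse of the noise matrix. Losses that remain proper under noise are characterized in [4, 21]. Wang, Ning and Roth [18] show that forward correction only needs distinct rows of $T$ when some model has zero error. Feng et al. [8] analyze failures of forward correction with the exact matrix, and [7] gives computational lower bounds for approximate learning under noise. Our lower bounds are statistical and compare all losses with all algorithms.

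*Pairwise tests.* Robust tests go back to Huber [10], and estimators assembled from tests to Le Cam and Birgé. Our tournament has the min-max form of [1]. Wu, Grama and Szpankowski [19] use pairwise tests to characterize noisy online classification, when the true classifier is in the class, through a Hellinger gap. Optimal approximation factors for density estimation are studied in [3].

*Techniques.* The learner in Section 4.4 uses the known duality between exponential weights and information inequalities [11, 20]. We also borrow $p$-norm smoothing [9], the link between convexity and martingales [15], random coding against a fixed decoding metric [5], and symmetrization followed by Markov's inequality [13]. The exponent $r^{1/3}$ occurs in noisy population recovery [6, 16]. There it limits every estimator, while here it limits only loss minimization.

To our knowledge, neither the threshold nor the $\alpha^2\log c$ law has appeared before.

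## 3. Preliminaries

Labels lie in $[c]$, with $c\ge2$. The clean label $y$ is observed as $\tilde y=j$ with probability $T_{yj}$, independently of the features. For $\phi\in\mathbb R^c$, the mean of $\phi_{\tilde y}$ given $y$ is $(T\phi)_y$. Squares, absolute values and inequalities of vectors are coordinate-wise, and $e^a$ is the $a$th canonical vector. The letters $K,\kappa$ denote positive absolute constants.

A *learner* knows $T$ and a finite class $\mathcal H$ of at least two classifiers on a finite feature space. It receives $n$ i.i.d. pairs $(x,\tilde y)$ and outputs a classifier $\hat h$, possibly randomized and outside $\mathcal H$. Let $\mathrm{err}(h)=\Pr(h(x)\ne y)$ and $\mathrm{opt}=\min_{\mathcal H}\mathrm{err}$. For $\alpha,C\ge1$, the learner has **guarantee $(\alpha,C)$** if, for all classes, distributions and $n$,

$$\mathbb E\,\mathrm{err}(\hat h)\le\alpha\,\mathrm{opt}+C\,\frac{\log|\mathcal H|}{n}.$$

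Thus $C\log|\mathcal H|/\varepsilon$ examples suffice for error $\alpha\,\mathrm{opt}+\varepsilon$.

A **corrected loss** is any matrix $L\in\mathbb R^{c\times c}$, chosen with knowledge of $T$. Its learner minimizes $\sum_iL_{\tilde y_i,h(x_i)}$ over $\mathcal H$, breaking ties uniformly. Lower bounds for these losses also cover real-valued losses on network scores: restrict the models to one score vector per class. The *regret matrix* of $L$ is

$$D(y,a)=(TL)_{ya}-(TL)_{yy}.$$

For a non-singular $T$, backward correction of the zero-one loss gives $D(y,a)=1$ for $y\ne a$. It therefore reaches a constant factor if we pay for $T^{-1}$ in samples. The following definition asks what can be done without that payment.

**Definition.** The *price* $\Pi(\alpha,c)$ is the infimum of the $\beta\ge1$ with the following property. For every $C$ there is a $C'$ such that, for every non-singular $c\times c$ noise matrix, if some learner has guarantee $(\alpha,C)$ then some corrected loss has guarantee $(\beta,C')$.

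We use the Markov brothers' inequalities [2]. If a polynomial of degree at most $d$ is bounded in absolute value by $M$ on an interval of length $w$, its derivative there is bounded by $2d^2M/w$. If the interval is $[-1,1]$, its $l$th derivative is bounded by $Md^{2l}/l!$.

## 4. Label noise and the price of correction

**Theorem 1.**

1. *For all $\alpha$ and $c$, $\ \Pi(\alpha,c)\le K\alpha^2\log c$.*
2. *For $\alpha<3/2$ and all $c$, $\ \Pi(\alpha,c)\le K/(3/2-\alpha)$.*
3. *For $\alpha>3/2$ and $c\ge\alpha^2$, $\ \Pi(\alpha,c)\ge\kappa(\alpha-3/2)^2\log c$.*

Parts 1 and 2 follow from Theorems 2 and 3, which also hold for singular $T$. Part 3 is proved in Sections 5.1 and 5.2.

### 4.1 Losses as transitive comparisons

A *comparison* is a family of vectors $\phi^{ab}=-\phi^{ba}\in\mathbb R^c$. The evidence for $h$ against $h'$ is

$$W(h,h')=\sum_i\phi^{h(x_i)h'(x_i)}_{\tilde y_i}.$$

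The *tournament* outputs any $h\in\mathcal H$ minimizing $\max_{h'}W(h',h)$.

**Lemma 1.** *Let $A,V\ge1$. Suppose that for all $a\ne b$,*
$$(T\phi^{ab})_a\ge1,\qquad |T\phi^{ab}|\le A,\qquad |\phi^{ab}|\le V,\qquad T(\phi^{ab})^2\le V.$$
*Then the tournament has guarantee $(4A+5,\,8V)$.*

**Proof.** Let $h^*$ attain opt, and put $d(h)=\Pr(h\ne h^*)$. A summand $Z$ of $W(h^*,h)$ satisfies $\mathbb EZ\ge d(h)-(A+1)\mathrm{opt}$ and $\mathbb EZ^2\le Vd(h)$. Take $\theta=1/(2V)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{-\theta Z}\le\exp\big(\theta(A+1)\mathrm{opt}-\theta d(h)/2\big).$$

Let $U=\max_h\{nd(h)/2-W(h^*,h)\}$. Bounding $e^{\theta U}$ by a sum over $h$ and applying Jensen's inequality gives

$$\mathbb EU\le n(A+1)\mathrm{opt}+2V\log|\mathcal H|.$$

By the choice of $\hat h$ and antisymmetry, $W(h^*,\hat h)\le\max_{h'}W(h',h^*)\le U$. Hence $nd(\hat h)/2\le2U$. Finally, $\mathrm{err}(\hat h)\le\mathrm{opt}+d(\hat h)$. ∎

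Loss minimization is the tournament with $\phi^{ab}=L_{\cdot b}-L_{\cdot a}$. In that case the first two conditions hold whenever $1\le D\le A$ off the diagonal. Conversely, every successful loss can be brought into this form.

**Lemma 2.** *If some corrected loss has guarantee $(\beta,C')$, then there is a corrected loss with*
$$|L|\le256\beta C',\qquad 1\le D(y,a)\le8\beta\quad(y\ne a).$$

**Proof.** Let $L$ have the guarantee, and set $\eta=1/(8\beta)$ and $R=1/(16C')$. A *type* is a triple $t=(a,b,y)$ with $a\ne b$. It is *clean* if $y=a$. Given $t$, draw $j\sim T_{y\cdot}$ and put $Z=L_{jb}-L_{ja}$.

Consider any distribution on types that is clean with probability at least $1-\eta$. We claim that

$$\mathbb E[(1+\sigma)Z]\ge0\quad\text{whenever }|\sigma(t,j)|\le1,\ \ \mathbb E\sigma^2\le R.\tag{1}$$

Let the features be $(t,\omega)$, with $\omega\in\{0,1\}^M$ uniform and independent of $t$, and let the clean label be $y$. The classifier $h_0$ predicts $a$. For $1\le u\le M$, the classifier $h_u$ predicts $b$ if $\omega_u=1$ and $a$ otherwise. Then $\mathrm{err}(h_0)\le\eta$ and $\mathrm{err}(h_u)\ge7/16$. Take $M+1=\lfloor e^{2Rn}\rfloor$. The guarantee bounds the expected error by $1/4$, so $h_0$ is returned with probability at least $3/7$.

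Suppose that (1) fails, and condition on the sequence $(t_i,j_i)$. The empirical loss of $h_u$ minus that of $h_0$ is $\sum_i\omega_{iu}Z_i$. These sums are independent across $u$. For one $u$, tilt the bits to have means $(1+\sigma_i)/2$. This costs relative entropy at most $\sigma_i^2$ per bit.

By the law of large numbers, for almost every sequence $(t_i,j_i)$, the following holds with tilted probability tending to one: the sum is negative and the log-likelihood ratio is at most $3Rn/2$. The untilted probability of a negative sum is therefore eventually at least $\frac12e^{-3Rn/2}$. So some $h_u$ strictly beats $h_0$ with probability tending to one. This contradiction proves (1).

For each type define

$$m_t=\mathbb E_tZ,\qquad \Gamma_t=\max\{\mathbb E_t[\sigma Z]:|\sigma|\le1,\ \mathbb E_t\sigma^2\le R\}.$$

Let $\epsilon$ be the minimum of $m_t-\Gamma_t$ over clean types. By (1), $\epsilon\ge0$. Mix a minimizing type with an arbitrary type $t$, giving $t$ weight $\eta$. Then (1) yields $m_t-\Gamma_t\ge-\epsilon/\eta$. Exchanging $a$ and $b$ negates $Z$, so

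$$|m_t|+\Gamma_t\le\epsilon/\eta\quad\text{for all }t.\tag{2}$$

If $\epsilon=0$, then $Z=0$ almost surely for every type. All classifiers then tie, and $h_0$ is returned with probability $1/(M+1)\to0$, a contradiction. We may thus rescale $L$ so that $\epsilon=1$.

Subtract the first column of $L$ from every column, which changes no $Z$, and let $B=2/(\eta R)=256\beta C'$. Under any row $T_{y\cdot}$, the event $|L_{ja}|>B$ has probability $p\le R/2$. Otherwise, for the type $(1,a,y)$, taking $\sigma=\frac R{2p}\operatorname{sign}Z$ on that event and zero elsewhere would violate (2).

Now clip $L$ to $[-B,B]$. This replaces $Z$ by $(1-\sigma)Z$, where $\sigma\in[0,1]$ vanishes outside an event of probability at most $R$. For the clean type $t=(y,a,y)$, the new regret $D(y,a)$ therefore lies in $[m_t-\Gamma_t,\,m_t+\Gamma_t]\subseteq[1,8\beta]$. ∎

### 4.2 From any learner to a forward correction

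Write $\mathsf h^2(\mu,\nu)=1-\sum_j\sqrt{\mu_j\nu_j}$. The only consequence of a learner's guarantee that we need is a two-point bound.

**Lemma 3.** *Suppose some learner has guarantee $(\alpha,C)$. For all $a\ne b$ and all label distributions $p,p'$,*

$$2-\|p+p'\|_\infty\le\alpha(2-p_a-p'_b)+3\big(C\,\mathsf h^2(T^\top p,T^\top p')\big)^{1/3}.\tag{3}$$

**Proof.** Use two feature points and two classifiers. Both classifiers are always correct at the first point. The second point has mass $\pi$. There they predict $a$ and $b$, and the label has law $p$ or $p'$.

Put $s=n\pi$, which can be any positive number. Let $g,g'$ be the laws of the learner's prediction at the second point in the two cases. The guarantee gives

$$1-g\cdot p\le\alpha(1-p_a)+C/s,\qquad 1-g'\cdot p'\le\alpha(1-p'_b)+C/s.$$

The two sample laws have squared Hellinger distance at most $s\mathsf h^2$. Hence $|(g-g')\cdot p'|\le\sqrt{2s\mathsf h^2}$. Add the two inequalities, use $g\cdot(p+p')\le\|p+p'\|_\infty$, and take the infimum of $2C/s+\sqrt{2s\mathsf h^2}$ over $s$. ∎

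We now define the loss. Let $q_1,\dots,q_{3c}$ be the quadratic forms

$$\frac{(T\phi)_y^2}{\alpha^2},\qquad\frac{(T\phi^2)_y}{\alpha C},\qquad\frac{\phi_y^2}{C^2}\qquad(y\in[c]).$$

With $s=\lceil\log3c\rceil$, define the norm $\|\phi\|=(\sum_kq_k(\phi)^s)^{1/(2s)}$ and put $F=\frac12\|\cdot\|^2$. For a distribution $\mu$, let

$$G(\mu)\in\operatorname*{argmax}_\phi\{\mu\cdot\phi-F(\phi)\},\qquad \ell(j,\mu)=F(G(\mu))-G(\mu)_j.$$

The loss $\ell$ is proper by construction.

**Theorem 2.** *Suppose some learner has guarantee $(\alpha,C)$. Then the forward correction $L_{ja}=\ell(j,T^\top e^a)$ has guarantee $(\beta,\beta^2C)$ with $\beta=K\alpha^2\log c$.*

**Proof.** *A test for each pair.* Fix $a\ne b$ and $\delta=1/(6\alpha)$. For arbitrary distributions $v,v'$, put

$$p=(1-\delta)e^a+\delta v,\qquad p'=(1-\delta)e^b+\delta v',$$

and let $\mu=T^\top p$, $\nu=T^\top p'$. Since $\|p+p'\|_\infty\le1+\delta$, inequality (3) gives $\mathsf h^2(\mu,\nu)\ge1/(216C)$. Therefore

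$$\max_{|u|\le1}\big\{2(\mu-\nu)\cdot u-(\mu+\nu)\cdot u^2\big\}=\sum_j\frac{(\mu_j-\nu_j)^2}{\mu_j+\nu_j}\ge2\mathsf h^2\ge\frac1{108C}.$$

The expression in braces is concave in $u$ and affine in $(v,v')$. By the minimax theorem, a single $u$ works for all $v,v'$. Put $m=(Tu)_a-(Tu)_b$. Taking $v=e^y$ and $v'=e^{y'}$, and discarding non-positive terms, we get

$$2(1-\delta)m+2\delta\big((Tu)_y-(Tu)_{y'}\big)-\delta(Tu^2)_y\ge\frac1{108C}.$$

The case $y=y'$ gives $m\ge1/(216C)$ and $Tu^2\le12\alpha m$. The general case gives $|(Tu)_y-(Tu)_{y'}|\le6\alpha m$. Thus $\phi=(u-(Tu)_b\mathbf 1)/m$ satisfies

$$(T\phi)_a-(T\phi)_b=1,\qquad|T\phi|\le6\alpha,\qquad|\phi|\le432C,$$

and $T\phi^2\le Tu^2/m^2+(T\phi)^2\le5184\alpha C$. Every $q_k(\phi)$ is at most $432^2$, so $\|\phi\|^2\le K_0:=432^2e$.

*Smoothness.* Let $S=\sum_kq_k^s$. Differentiate at a point $\chi\ne0$ in a direction $\psi$. Then $(q_k')^2\le4q_k(\chi)q_k(\psi)$ and $q_k''=2q_k(\psi)$. Concavity of $S\mapsto S^{1/s}$ and Hölder's inequality give

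$$F''\le\frac{S^{1/s-1}}{2s}S''\le(2s-1)S^{1/s-1}\sum_kq_k(\chi)^{s-1}q_k(\psi)\le(2s-1)\|\psi\|^2.$$

Since $F$ is continuously differentiable everywhere,

$$F(\chi+\psi)\le F(\chi)+\nabla F(\chi)\cdot\psi+s\|\psi\|^2.$$

*Lower bound on the regret.* Write $G_a=G(T_{a\cdot})$, so that $\nabla F(G_a)=T_{a\cdot}$. We have

$$D(a,b)=\max_\chi\{T_{a\cdot}\chi-F(\chi)\}-\{T_{a\cdot}G_b-F(G_b)\}.$$

Substituting $\chi=G_b+t\phi$ gives $D(a,b)\ge t-sK_0t^2$. Optimizing $t$ gives $D(a,b)\ge1/\Lambda$, where $\Lambda=4sK_0$.

*Upper bounds.* By homogeneity, $\|G_a\|^2=T_{a\cdot}G_a\le\alpha\|G_a\|$. Hence $\|G_a\|\le\alpha$, which implies

$$|TG_a|\le\alpha^2,\qquad TG_a^2\le\alpha^3C,\qquad|G_a|\le\alpha C.$$

It follows that $D\le3\alpha^2$, $|L|\le2\alpha^2C$ and $TL_{\cdot a}^2\le3\alpha^4C$. The loss $\Lambda L$ has the same minimizers as $L$. Lemma 1 applies to it with $A=3\Lambda\alpha^2$ and $V=12\Lambda^2\alpha^4C$, giving the claim for any $\beta\ge13\Lambda\alpha^2$. ∎

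The construction uses only $T$, $\alpha$ and $C$. It needs neither the original learner nor a matrix inverse.

### 4.3 Below three halves

**Theorem 3.** *Suppose some learner has guarantee $(\alpha,C)$ with $\alpha<3/2$, and let $\gamma=(3/2-\alpha)/10$. Then some corrected loss has guarantee $(16/\gamma+5,\ KC^2/\gamma^6)$.*

**Proof.** Note that $\gamma\le1/20$. Put $B=27C/\gamma^2$, and let $\operatorname{osc}$ denote the largest coordinate minus the smallest. By the minimax theorem,

$$\min_{|u|\le B}\operatorname{osc}(e^a-Tu)=\max_{p,p'}\big\{p_a-p'_a-B\|T^\top(p-p')\|_1\big\}.$$

Call $a$ *hidden* if this value exceeds $1-\gamma$. We show that at most one label is hidden.

Suppose that $a\ne b$ are hidden, with maximizers $(p,p')$ and $(q,q')$. Then $p_a,q_b\ge1-\gamma$ and $p'_a,q'_b\le\gamma$. Define

$$P=\tfrac12(p+q'),\qquad P'=\tfrac12(p'+q).$$

For each of these three pairs, the noisy laws are within $\gamma/B$ in $\ell_1$. Since $\mathsf h^2\le\frac12\|\cdot\|_1$, the last term of (3) is at most $\gamma$ in each case.

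Apply (3) to $p,p'$ with labels $a$ and $y\ne a$. As $\|p+p'\|_\infty\le1+\gamma$, we obtain $1-2\gamma\le\frac32(1+\gamma-p'_y)$, that is, $p'_y\le(1+7\gamma)/3$. The same bound holds for $q'_y$ when $y\ne b$. Consequently

$$(P+P')_y\le(1+10\gamma)/3\le1/2\qquad(y\notin\{a,b\}).$$

Also $P'_a,P_b\le\gamma$ and $P_a,P'_b\ge(1-\gamma)/2$. By symmetry assume $P_a\ge P'_b$. Then $\|P+P'\|_\infty\le P_a+\gamma$, and (3) gives

$$1-2\gamma\le(\alpha-1)(1-P_a)+\alpha(1-P'_b)\le(\alpha-\tfrac12)(1+\gamma)\le\alpha-\tfrac12+\gamma.$$

This says $10\gamma\le3\gamma$, a contradiction.

For each label $a$ that is not hidden, shift its minimizer by a constant to obtain $u^a$ with $|e^a-Tu^a|\le(1-\gamma)/2$ and $|u^a|\le2B+1$. For a hidden label take $u^a=\frac12\mathbf 1$. For all $y\ne a$,

$$\gamma/2\le(Tu^y)_y-(Tu^a)_y\le2.$$

The loss $L_{\cdot a}=-2u^a/\gamma$ thus has $1\le D\le4/\gamma$ off the diagonal, and entries of size $O(C/\gamma^3)$. Lemma 1 concludes. ∎

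### 4.4 Above three halves

The last proof shows that a factor below $3/2$ requires all labels but one to be distinguishable from all the others at once. Above $3/2$, it is enough to distinguish a few labels at a time.

Call $T$ **$(k,B)$-separating**, for $B\ge1$, if any collection of at most $k$ distinct labels can be placed in pairwise disjoint sets $E_a\ni a$ whose indicators have the form $Tu$ with $|u|\le B$.

**Theorem 4.** *If $T$ is non-singular and $(k,B)$-separating with $k\ge36$, some learner has guarantee $(3/2+54/k,\ 12k^4B^2)$.*

**Proof.** Put $\alpha=3/2+54/k$ and $C=6k^4B^2$.

*An information inequality.* Let $(\hat Y,Y)$ be any pair of random labels, and pass $Y$ through $T$ to obtain $\tilde Y$. Write $\varepsilon=1-\max_y\Pr(Y=y)$ and $\eta=\Pr(\hat Y\ne Y)$. We claim that

$$\varepsilon\le\alpha\eta+C\,I(\hat Y;\tilde Y).\tag{4}$$

Let $\lambda$ be the law of $\hat Y$. For $a$ in its support, let $t_a=\Pr(Y=a\mid\hat Y=a)$, and let $d_a$ be $B$ times the $\ell_1$ distance between the law of $\tilde Y$ given $\hat Y=a$ and its marginal law. Pinsker's inequality gives

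$$\Delta:=\sum_a\lambda_ad_a^2\le2B^2I(\hat Y;\tilde Y).$$

Every separating set $E_a$ satisfies $t_a\le\Pr(Y\in E_a)+d_a$.

Suppose first that $\varepsilon\le1/6$, and let $a_0$ be the mode of $Y$. Separating $a\ne a_0$ from $a_0$ gives $t_a\le1/6+d_a$. So either $t_a\le1/3$ or $d_a\ge1/6$, and in both cases $1\le\frac32(1-t_a)+36d_a^2$. Hence

$$\varepsilon\le\Pr(\hat Y=a_0\ne Y)+\sum_{a\ne a_0}\lambda_a\le\tfrac32\eta+36\Delta,$$

which implies (4).

Now suppose that $\varepsilon>1/6$. Call $a$ *good* if $d_a\le k^{-2}$. The other labels have $\lambda$-mass at most $k^4\Delta$. Select the $k$ good labels with the largest $t_a$, or all of them if there are fewer. Put $s_a=(t_a-k^{-2})_+$ for these labels and $s_a=0$ for the rest. Separation gives $\sum_as_a\le1$, and so every unselected good label has $t_a\le2/k$. With $z_a=\sqrt{\lambda_as_a}$,

$$1-\eta\le\sum_az_a^2+2/k+k^4\Delta.$$

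Cauchy–Schwarz gives $\sum_az_a\le1$. Let $z=\max_az_a$, and note that $z^2\le\max_a\lambda_at_a\le1-\varepsilon$. We have

$$3\sum_az_a^2\le1+2z^2.$$

For $z\le1/2$ this follows from $\sum z_a^2\le z$. For $z\ge1/2$ it follows from $\sum z_a^2\le z^2+(1-z)^2$. Combining these bounds,

$$\varepsilon\le\tfrac32\eta+3/k+\tfrac32k^4\Delta.$$

Since $3/k\le18\varepsilon/k$ and $(1-18/k)^{-1}\le1+36/k\le2$, we obtain (4).

*One update.* Fix a distribution $\lambda$ on labels. For a joint law $P$ of $(\hat Y,Y)$ on $\operatorname{supp}\lambda\times[c]$, set

$$S=PT,\qquad\mu_j=\sum_aS_{aj},\qquad f_{aj}=\log\frac{S_{aj}}{\lambda_a\mu_j},$$

$$J(P)=\varepsilon-\alpha\eta-C\sum_{a,j}S_{aj}f_{aj}.$$

The last sum is a relative entropy. It is convex in $P$ and at least $I(\hat Y;\tilde Y)$. Thus $J$ is concave, and $J\le0$ by (4).

For $\zeta>0$, maximize $J(P)+\zeta\sum\log P_{ay}$. The maximizer is positive, and so is $S$, because $T$ has no zero column. The optimality condition supplies a distribution $g$ on the modes of $Y$ and a constant $v$ such that, for all $a\in\operatorname{supp}\lambda$ and all $y$,

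$$1-g_y-\alpha\mathbb 1[y\ne a]-C\sum_jT_{yj}f_{aj}+\zeta/P_{ay}=v.$$

Averaging under $P$ gives $v\le J(P)+c^2\zeta\le c^2\zeta$. Therefore

$$1-g_y\le\alpha\mathbb 1[y\ne a]+C\sum_jT_{yj}f_{aj}+c^2\zeta,\qquad\sum_a\lambda_ae^{f_{aj}}=1.\tag{5}$$

*The learner.* Start from uniform weights on $\mathcal H$. At each step and each $x$, let $\lambda$ be the weighted distribution of $h(x)$, and predict according to the corresponding $g$. On seeing $(x_i,\tilde y_i)$, multiply the weight of $h$ by $\exp f_{h(x_i),\tilde y_i}$.

By (5), the weights remain a positive probability vector. The exponents received by an optimal $h^*$ therefore sum to at most $\log|\mathcal H|$. Output the predictor from a uniformly random step. Averaging (5) with $a=h^*(x_i)$ bounds its expected error by $\alpha\,\mathrm{opt}+C\log|\mathcal H|/n+c^2\zeta$. Choose $\zeta$ so that the last term is at most the preceding one. ∎

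## 5. Noise models where correction falls short

Two of our three models have labels in $\{\pm1\}^r$, multiplied coordinate-wise. With $\chi_S(y)=\prod_{i\in S}y_i$, they have the form

$$T_{yj}=2^{-r}\sum_{S\subseteq[r]}\tau_S\chi_S(yj),\qquad\tau_\emptyset=1,\quad\tau_S>0.\tag{6}$$

Such a matrix is non-singular, since $T\chi_S=\tau_S\chi_S$. We record two facts about it.

First, if $\tau_S\ge\tau$ whenever $|S|\le k$, then $T$ is $(k,1/\tau)$-separating. Indeed, $k$ distinct strings are distinguished by at most $k-1$ coordinates, added one at a time to split a remaining tie. The indicator of a pattern on those coordinates is an average of functions $\pm\chi_S=T(\pm\chi_S/\tau_S)$.

Second, suppose a loss has $|L|\le B$ and $1\le D\le A$ off the diagonal. For uniform $a$, put $f(z)=\mathbb E_aL_{az,a}$, so that $|f|\le B$. Translation invariance gives

$$(Tf)_z-(Tf)_{\mathbf 1}=\mathbb E_aD(az,a).$$

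This is zero at $z=\mathbf 1$ and lies in $[1,A]$ elsewhere. Average it over independent bits $z_i$ of mean $t$. In terms of the Fourier coefficients $\hat f_S$, the result is the polynomial

$$P(t)=\sum_S\tau_S\hat f_S\,t^{|S|}-(Tf)_{\mathbf 1}.$$

Each of the $r$ neighbours of $\mathbf 1$ contributes at least $1/2$ to $-P'(1)$. Hence

$$0\le P\le A\ \text{ on }[-1,1],\qquad|P'(1)|\ge r/2.\tag{7}$$

### 5.1 Low-degree noise: the logarithm is necessary

**Proof of Theorem 1(3) for $\alpha<73$.** Let $r=\lfloor\log_2c\rfloor$ and $k=\max\{36,\lceil54/(\alpha-3/2)\rceil\}$. In (6), take $\tau_S=1/(2r^k)$ for $1\le|S|\le k$, and $\tau_S=\xi\le2^{-r-1}$ for $|S|>k$. The non-constant coefficients sum to at most one, so $T$ is stochastic. Leave the remaining $c-2^r$ labels noiseless. This preserves separation, using singletons for those labels.

By Theorem 4, some learner has guarantee $(\alpha,48k^4r^{2k})$, whatever the value of $\xi$.

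Suppose that, for every $\xi$, some corrected loss has guarantee $(\beta,C')$. Lemma 2, restricted to the labels in the cube, gives (7) with $A=8\beta$ and $B=256\beta C'$. Choose $\xi$ so that $\xi Br2^r\le1$. The part of $P$ of degree above $k$, and its derivative, are then bounded by one on $[-1,1]$. Markov's inequality for the remaining part gives

$$r/2-1\le k^2(8\beta+1).$$

Thus $\beta\ge\max\{1,(r-2)/(18k^2)\}\ge\kappa(\alpha-3/2)^2\log c$. ∎

### 5.2 Graded attributes: the square is necessary

**Proof of Theorem 1(3) for $\alpha\ge73$.** Put $m=\lfloor(\alpha-9)/32\rfloor$ and $r=\lfloor\log_2(c/(2m))\rfloor$. Then $m\ge\max\{2,\alpha/64\}$. Since $c\ge\alpha^2$, also $r\ge3+\frac12\log_2c$.

Define a walk $X_t$ in $\{-m,\dots,m\}^r$, starting at $0$. Its first coordinate performs a simple random walk until it reaches $\pm m$. Then the second coordinate does the same, and so on. This is a bounded martingale, and its final time $\tau$ has mean $rm^2$.

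The walk can reach $1+2m(2^r-1)\le c$ points. Take these points as the labels, adding other grid points to reach exactly $c$. There is room, because $c<m2^{r+2}\le(2m)^r$.

Given a label $v$, choose $i\in[r]$ uniformly and report $(i,\sigma)$, where $\sigma\in\{\pm1\}$ has mean $v_i/m$. Identify these $2r$ reports with $2r$ of the labels, and call the resulting matrix $T_0$. Let

$$T=(1-\xi)T_0+\xi I.$$

Its determinant is a non-zero polynomial in $\xi$, so $T$ is non-singular for all small $\xi>0$.

*A tournament succeeds.* Let $w^i$ equal $rm\sigma$ on the report $(i,\sigma)$ and zero elsewhere, so that $(T_0w^i)_v=v_i$. For $a\ne b$, let $i$ be their first differing coordinate and put

$$\phi^{ab}=4\operatorname{sign}(a_i-b_i)\Big(w^i-\frac{a_i+b_i}2\mathbf 1\Big).$$

Then $(T_0\phi^{ab})_a\ge2$, $|T_0\phi^{ab}|\le8m$ and $|\phi^{ab}|\le4m(r+1)$. For $\xi\le1/(8m(r+1))$, replacing $T_0$ by $T$ changes each mean by at most one. Lemma 1 gives the guarantee $(32m+9,\,128m^2(r+1)^2)$. Its factor is at most $\alpha$, and it does not depend on $\xi$.

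*Every loss fails.* Suppose that, for every small $\xi$, some corrected loss has guarantee $(\beta,C')$. Take $L$ from Lemma 2, and let $D_0$ be its regret matrix under $T_0$. Since $|D-D_0|\le1024\xi\beta C'$, a small enough $\xi$ gives $1/2\le D_0\le9\beta$ off the diagonal.

For each $a$, the map $v\mapsto(T_0L)_{va}$ is affine. Writing $\Phi(v)=(T_0L)_{vv}$, the martingale property gives, for $t<\tau$,

$$\tfrac12\le\mathbb E[D_0(X_{t+1},X_t)\mid X_t]=\Phi(X_t)-\mathbb E[\Phi(X_{t+1})\mid X_t].$$

Sum up to time $\tau$ and use $\mathbb EX_\tau=0$:

$$\frac{rm^2}2\le\Phi(0)-\mathbb E\Phi(X_\tau)=\mathbb ED_0(X_\tau,0)\le9\beta.$$

Hence $\beta\ge rm^2/18\ge\kappa\alpha^2\log c$. This completes the proof of Theorem 1. ∎

A pairwise test only has to span the width of the grid. A single loss must accumulate regret along the entire walk.

### 5.3 Independent bit flips

The preceding matrices were designed to be nearly singular. The gap also occurs when each of $r$ binary attributes is flipped independently with a fixed probability $N\in(0,1/2)$, and a prediction must match all attributes. This is (6) with $\tau_S=\rho^{|S|}$, where $\rho=1-2N$.

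**Theorem 5.** *For independent bit flips, with implied constants depending only on $\rho$:*

1. *For every $\alpha>3/2$, some learner has guarantee $(\alpha,C)$ with $C$ independent of $r$. A tournament has guarantee $(9,8/\rho^2)$.*
2. *Every corrected loss with guarantee $(\beta,C')$ satisfies $512\beta C'\ge\exp\big(\Omega((r/\beta^2)^{1/3})\big)$.*
3. *For $\beta\ge169$, some corrected loss has guarantee $(\beta,C')$ with $C'\le\beta^2\exp\big(O(1+(r/\beta^2)^{1/3})\big)$.*

**Proof.** (1) The matrix is $(k,\rho^{-k})$-separating for every $k$, so Theorem 4 applies. For the tournament, take $\phi^{ab}_j=a_ij_i/\rho$, where $i$ is the first coordinate on which $a$ and $b$ differ. Lemma 1 applies with $A=1$ and $V=\rho^{-2}$.

(2) Lemma 2 gives (7) with $A=8\beta$ and $B=256\beta C'$. Up to a constant, $P(t)$ is the mean of $f$ under independent bits of mean $\rho t$. Put $\vartheta=\rho^2/(1-\rho^2)$. The likelihood ratio of mean $\rho(1-w)$ against mean $\rho$ is

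$$\prod_i(1-w\sqrt\vartheta\,\zeta_i),\qquad\zeta_i=\frac{z_i-\rho}{\sqrt{1-\rho^2}}.$$

The products of distinct $\zeta_i$ are orthonormal under mean $\rho$. By Cauchy–Schwarz, for $l\ge1$ the coefficient of $w^l$ in $P(1-w)$ has absolute value at most

$$B\vartheta^{l/2}\binom rl^{1/2}\le B(e\vartheta r/l)^{l/2}.$$

Let $d=\lceil\log_2B\rceil$ and $w_0=\min\{2,\sqrt{d/(4e\vartheta r)}\}$. On $[0,w_0]$, the terms of degree above $d$ contribute at most $B2^{-d}\le1$. The truncation at degree $d$ is thus bounded by $9\beta$, and it has the same derivative at zero. Markov's inequality gives

$$r/2\le18\beta d^2/w_0.$$

Either value of $w_0$ implies $d^3=\Omega(r/\beta^2)$. Since $2^d\le512\beta C'$, the claim follows.

(3) Put $A=(\beta-9)/4\ge40$ and $d=\max\{2,\lceil\sqrt{20r/A}\rceil\}$. The Fejér polynomial

$$Q(\cos\theta)=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2=\frac1{d^2}\sum_{0\le l,l'<d}\cos((l-l')\theta)$$

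has degree $d-1$, takes values in $[0,1]$ on $[-1,1]$, and satisfies $Q(1)=1$. Moreover,

$$1-Q(u)\ge\tfrac1{20}\min\{1,\,d^2(1-u)\}.$$

For $\theta\le\pi/d$ this follows from the sum and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. For $\pi/d\le\theta\le\pi$, the quotient gives $Q\le1/2$.

Hence $g(z)=A\big(1-Q(\sum_iz_i/r)\big)$ vanishes at $\mathbf 1$ and lies in $[2,A]$ on the rest of the cube. Let $f(j)$ be the multilinear extension of $g$ evaluated at $j/\rho$. Given $y$, the variables $j_i/\rho$ are independent, with mean $y_i$ and variance $1/\vartheta$. So $Tf=g$.

At a vertex, a mixed derivative of order $l\ge1$ of the multilinear extension is an average of values of $-Ar^{-l}Q^{(l)}$. It is therefore bounded by $Ar^{-l}d^{2l}/l!$. Expanding around $y$ gives

$$Tf^2\le A^2\sum_{l\ge0}\frac{(d^4/(\vartheta r))^l}{(l!)^3}\le V_0:=A^2\exp\big(3(d^4/(\vartheta r))^{1/3}\big).$$

Clip $f$ to $[-2V_0,2V_0]$, obtaining $\bar f$. This changes each mean by at most $1/2$. The loss $L_{ja}=\bar f(ja)$ then has $1\le D\le A+1$ off the diagonal. Lemma 1 with $V=4V_0$ gives the guarantee $(\beta,32V_0)$, and $d^4/r=O(1+r/\beta^2)$. ∎

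The tournament returns a member of $\mathcal H$, just as loss minimization does. The gap therefore persists among algorithms that must select a single model.

## 6. Discussion and Conclusion

We have measured what is given up by treating label noise only through the loss. If a factor below $3/2$ is attainable, a corrected loss attains a factor independent of the number of classes. Above $3/2$, the worst-case price has order $\alpha^2\log c$, and forward correction attains that order once its base loss is adapted to $T$.

These statements concern exact minimization over worst-case finite classes. They do not address running time or the implicit bias of gradient descent. They also concern heavy noise: if every diagonal entry of $T$ exceeds $1/2$ by a fixed margin, then $T^{-1}$ is bounded and backward correction is already inexpensive. Bit flips show how a large label space leaves that regime even when each attribute is rarely wrong.

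We have not determined the price at exactly $\alpha=3/2$, its precise growth near that point, or its order when $\alpha>\sqrt c$. It also remains open whether tournaments can be trained efficiently with neural networks.
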